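# Shape, Not Size: Byzantine Defense in Federated Learning for Gaussian Messages with Unknown Kronecker Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient coordinates differ greatly in scale, which has motivated Byzantine defenses based on coordinate-wise ranks. When coordinates are correlated, ranks miss attacks along directions of small variance. This paper studies IID Gaussian messages whose covariance within each layer is an unknown, arbitrarily ill-conditioned Kronecker product with a bounded number of factors. We show that the number of nodes needed for a scale-free defense is governed by a shape ratio $r$. For matrix layers $r$ is the largest aspect ratio, so $r=1$ for square layers of any size. With fewer than $r$ nodes, one malicious node makes the worst-case Mahalanobis risk of every defense infinite. With $L$ layers and $n\ge C(r+\log L)$ nodes, our defense withstands every attack by a fraction of nodes bounded away from one half. When the $p$ parameters satisfy $p\ge Ln$, its squared error has the attack-free order $p/n$ with high probability. It runs in polynomial time for bounded $r$. A variant runs in polynomial time for all shapes if $n\ge Cr^2\log(2p)$ and the malicious fraction is a small constant. The key step estimates a covariance factor of a square layer, up to scale and a dimension-free spectral factor, from 96 benign messages.

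## 1. Introduction

In federated learning (FL), a central node trains a model with $p$ parameters from gradient messages sent by $n$ local nodes. Usually $p$ is far larger than $n$. In a Byzantine attack, some local nodes send messages designed to corrupt the aggregate.

One family of defenses replaces the average by a robust statistic (Yin et al., 2018). Another tries to discard the malicious nodes (Blanchard et al., 2017; El Mhamdi et al., 2018). W. Zhu et al. (2021) observed that distances between raw gradients are dominated by a few large coordinates. Their method, MANDERA, removes the scales by ranking the nodes within each coordinate. Its theory treats the coordinates as independent Gaussian variables and establishes separation for four specified attacks.

This suggests a broader question: can a scale-free defense withstand every attack when the coordinates are strongly dependent and $p\gg n$? Dependence is built into neural networks, because the gradient of a linear layer is an average of outer products. A standard model for its covariance is a Kronecker product, which underlies K-FAC (Martens and Grosse, 2015) and Shampoo (Gupta et al., 2018). The scale-free error is then the Mahalanobis distance, which measures each linear functional in units of its own standard deviation. This error matters for preconditioned methods, since they amplify directions of small variance.

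Existing guarantees do not answer the question.

- Spectral defenses control Euclidean error (B. Zhu et al., 2023; Allouah et al., 2025), and recent defenses for matrix layers use fixed matrix norms (Malinovsky et al., 2026). Converting such bounds to Mahalanobis error introduces the condition number.
- Robust estimators for an unrestricted covariance need at least of order $p$ observations (Diakonikolas et al., 2016; Chen et al., 2018; Kothari et al., 2018).
- The closest robust method is the matrix minimum covariance determinant estimator of Mayrhofer et al. (2024). They prove consistency and a breakdown point that depends on the aspect ratio. These results do not quantify the finite-sample error under attack.
- Without outliers, the aspect ratio governs existence of the maximum likelihood estimator (Soloveychik and Trushin, 2016). The spectral error bounds of Franks et al. (2021) require additional logarithmic factors in the sample size for matrices. Their bounds for higher-order tensors require an additional factor of the longest side. Ramachandran (2021) develops this analysis further.

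In this paper we answer the question for Gaussian messages with Kronecker covariance of bounded order. Theorem 3.4 gives a defense for $L$ layers that needs $O(r+\log L)$ nodes, where $r$ depends only on the layer shapes. It tolerates any malicious fraction bounded away from $1/2$, and its error does not depend on the condition number. Theorem 3.5 shows that $r$ nodes are necessary. The running time is exponential in $r$ alone. Theorem 3.6 removes this exponential factor at the price of more nodes and a smaller malicious fraction.

The main new ingredient is Theorem 3.2. We use the flip-flop iteration (Dutilleul, 1999) only to control the bulk of a spectrum, and then remove the exceptional directions with a matrix harmonic mean. The other tools are adapted from earlier work:

- the potential argument for operator scaling (Gurvits, 2004);
- minimum-diameter selection (El Mhamdi et al., 2018) and medians in metric spaces (Hsu and Sabato, 2016);
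- spectral filtering (Diakonikolas et al., 2016; B. Zhu et al., 2022);
- fourth-moment certificates (Kothari et al., 2018).

## 2. Mathematical formulation of federated learning with correlated messages

The parameter vector consists of $L$ layers. Each layer is a tensor with $K$ sides $d_1\le\cdots\le d_K$, which may vary between layers and may equal one. For a given layer, write
$$d=d_K,\qquad m=d_1\cdots d_{K-1}.$$
We regard the layer as a $d\times m$ matrix when convenient.

**Definition 2.1 (Shape ratio).** The shape ratio of layer $\ell$ is $r_\ell=\max\{1,d/m\}$. The shape ratio of the model is $r=\max_\ell r_\ell$.

**Definition 2.2 (Kronecker messages).** The clean messages $X_1,\dots,X_n\in\mathbb R^p$ are IID $\mathcal N(\mu,\Omega)$. The diagonal block of $\Omega$ belonging to each layer has the form $\Sigma_1\otimes\cdots\otimes\Sigma_K$, with unknown positive definite factors specific to that layer. Let $\Sigma$ be the block-diagonal matrix formed by these blocks. A number $\Lambda$ with $\Omega\preceq\Lambda\Sigma$ is known.

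For independent layers one may take $\Lambda=1$. The choice $\Lambda=L$ is always valid. The independent-coordinate model of MANDERA is the case of $p$ scalar layers, with $r=\Lambda=1$.

**Definition 2.3 (General Byzantine attack).** The attacker knows $\mu$, $\Omega$, the defense and all clean messages. It chooses a set $\mathcal I_m$ of $n_m$ nodes and replaces their messages arbitrarily. The central node receives $M_1,\dots,M_n$, where $M_i=X_i$ on the benign set $\mathcal I_b=\mathcal I_m^c$. The central node draws its random choices after the messages arrive.

We measure error by $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$. The benchmark is the attack-free average $\bar X=n^{-1}\sum_iX_i$. Its risk $\mathbb E\|\bar X-\mu\|_\Sigma^2=p/n$ is minimax even when $\Omega$ is known and there is no attack.

For positive definite $S,S'$, let $\lambda_+$ and $\lambda_-$ be the largest and smallest eigenvalues of $S^{-1}S'$. We use the Hilbert and Thompson distances
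$$\Delta_H(S,S')=\log(\lambda_+/\lambda_-),\qquad \Delta_T(S,S')=\max\{|\log\lambda_+|,|\log\lambda_-|\}.$$
Both satisfy the triangle inequality, and $\Delta_H$ ignores scalar multiples. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Running times count real arithmetic operations, with eigendecompositions charged polynomial cost.

## 3. Byzantine defense via robust whitening of the messages

All proofs are given in the supplement.

### 3.1 A limitation of the rank matrix

The rank matrix records the order of the $n$ messages in each coordinate. Consider a defense $\hat\mu=\sum_iw_iM_i$ whose weights sum to one and are functions of this matrix. MANDERA with a deterministic clustering rule has this form.

**Proposition 3.1 (An attack that preserves all ranks).** Consider one layer with $d\ge2$, and any such defense. For every $t\in(0,1)$ there are a Kronecker covariance with $\|\Sigma\|=1$ and an attack that moves one message by Euclidean distance $\sqrt t$, such that
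$$\mathbb P\big(\|\hat\mu-\mu\|_\Sigma\ge 1/(n\sqrt t)\big)\to1\qquad\text{as }t\to0.$$

We therefore estimate the scale of every direction, although the differences between messages span fewer than $n$ directions.

### 3.2 From 96 messages to a covariance factor

Given an even number of nodes, list them in increasing order, pair consecutive nodes, and form the *pair differences* $(M_i-M_{i'})/\sqrt2$. For a $b\times b$ layer, 96 clean messages give 48 matrices
$$Y_i=AZ_iB^\top,\tag{1}$$
where $A,B$ are invertible and the $Z_i$ are independent standard Gaussian matrices.

The following procedure, which we call the *probe*, estimates $AA^\top$ up to scale.

1. Write $W_i=FY_iG$ for $i\le32$. Start with $F=I$ and a scalar matrix $G$ such that $\sum_i\|W_i\|_F^2=b$. Repeat the following round:
   - Replace $G$ by $G(\sum_iW_i^\top W_i)^{-1/2}$, and then compute $Q=\sum_iW_iW_i^\top$.
   - Stop if $\|Q-I\|_1\le b/8$. Otherwise replace $F$ by $Q^{-1/2}F$.
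2. Divide the other 16 matrices into four groups $J_1,\dots,J_4$ of four. Return
$$P=\Big(\sum_{g=1}^4S_g^{-1}\Big)^{-1},\qquad S_g=\sum_{i\in J_g}Y_iGG^\top Y_i^\top .$$

If $Y_1$ or some $S_g$ is singular, the probe returns $I$.

**Theorem 3.2 (Dimension-free probe).** For every $\eta\in(0,1)$ there is a constant $\rho_\eta$ such that, under (1), for all $b$, $A$ and $B$,
$$\mathbb P\big(\Delta_H(P,AA^\top)\le\rho_\eta\big)\ge1-\eta.$$
The probe terminates on every input. If $AA^\top\otimes BB^\top$ has condition number at most $\bar\kappa$, the same conclusion holds when its first stage is cut off after $C_\eta\log(2b\bar\kappa)$ rounds.

After the first stage, a minority of the eigenvalues of $B^\top GG^\top B$ may still be very large. They inflate each $S_g$ along a random subspace, and these subspaces are conditionally independent across groups. A harmonic mean is large only in directions where all its arguments are large, so the inflation disappears.

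### 3.3 From benign subsets to a consensus

Suppose that each set $J$ of $k$ nodes provides an estimate $T(J)$ in a space with a pseudometric $\Delta$. Fix $\delta\in(0,1/2)$ and put $N=\lceil16k/\delta^2\rceil$. The *consensus* of $T$ is computed as follows.

1. Draw $\lfloor n/N\rfloor$ disjoint committees of $N$ nodes uniformly at random.
2. In each committee, find a subset $\mathcal Q$ of size $\lceil(N+k)/2\rceil$ that minimizes the diameter of $\{T(J):J\subseteq\mathcal Q\}$. The committee reports any one of these estimates.
3. Return the report with the smallest closed ball around it that contains more than half of the reports.

**Lemma 3.3 (Consensus).** Let $n\ge N$ and $n_m\le(1/2-\delta)n$. For each $J$, let $\mathcal B_J$ be an event determined by $(X_i)_{i\in J}$, with probability at most $\exp(-136k/\delta^2)$. Suppose that $\Delta(T(J),P^*)\le\rho$ whenever $J\subseteq\mathcal I_b$ and $\mathcal B_J$ does not occur. Then the consensus is within $9\rho$ of $P^*$ with probability at least $1-2e^{-\delta^2n/32}$. Here $T$, $P^*$ and $\rho$ may depend on all the data.

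### 3.4 The defense and its robustness guarantee

To *downweight* by nonnegative scores $\tau_i$ means to replace each positive weight $w_i$ by $w_i(1-\tau_i/\tau_{\max})$. Here $\tau_{\max}$ is the largest score among indices of positive weight. The constant $C_0=C_0(\delta,K)$ below is specified in Section S.5.

> **Algorithm 1.**
>
> **Input:** The messages $M_1,\dots,M_n$, the layer shapes, $\delta$ and $\Lambda$.
>
> 1. For each layer and each $j<K$, extract a $d_j\times d_j$ slice of every message. Its rows run over side $j$, its columns run over the first $d_j$ indices of side $K$, and all other indices equal one. Let $P_j$ be the $\Delta_H$-consensus of the probe applied to the pair differences of $k=96$ slices. Put $\hat\Psi=P_1\otimes\cdots\otimes P_{K-1}$.
> 2. For each layer, take $k=2\lceil2r_\ell\rceil$. Let $T(J)$ be the average of $Y\hat\Psi^{-1}Y^\top/m$ over the $d\times m$ pair differences $Y$ from $J$, or $I$ if this average is singular. Let $P_K$ be the $\Delta_T$-consensus of $T$.
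> 3. Let $\hat\Sigma$ be block diagonal with blocks $\hat\Psi\otimes P_K$. Put $y_i=\hat\Sigma^{-1/2}M_i$, $w_i=1$ and $\sigma^2=8C_0(p/n+\Lambda)$.
> 4. Compute the weighted mean $y_w$ of the $y_i$ and the top eigenpair $(\lambda,v)$ of their weighted covariance. If $\lambda>\sigma^2/(2\delta^2)$, downweight by $\tau_i=\langle v,y_i-y_w\rangle^2$ and repeat this step.
>
> **Output:** $\hat\Sigma$ and $\hat\mu=\sum_iw_iM_i/\sum_iw_i$.

**Theorem 3.4 (Robustness guarantee).** For every $\delta\in(0,1/2)$ and $K$ there are constants $C_0,C,c>0$ with the following property. Under Definitions 2.2 and 2.3, suppose that
$$n\ge C(r+\log L),\qquad n_m\le(1/2-\delta)n.$$
Then, with probability at least $1-e^{-cn}$,
$$C_0^{-1}\Sigma\preceq\hat\Sigma\preceq C_0\Sigma,\qquad \|\hat\mu-\bar X\|_\Sigma^2\le C\,\frac{n_m}{n}\Big(\frac pn+\Lambda\Big).\tag{2}$$
Given an upper bound $\bar\kappa$ on the condition number of $\Sigma$, the algorithm runs in time $2^{Cr}\,\mathrm{poly}(n,p,\log\bar\kappa)$.

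The bound $\bar\kappa$ affects only the running time. The algorithm does not need to know $n_m$, and for $n_m=0$ inequality (2) says that it returns $\bar X$ exactly. Whenever $p\ge\Lambda n_m$, the squared displacement caused by any attack is $O(p/n)$, the order of the sampling error.

### 3.5 Necessity of the shape condition

**Theorem 3.5 (Impossibility below the shape ratio).** Suppose that $1\le n_m\le n<r$. For every defense, possibly randomized, and every $R>0$, there are a Kronecker model with independent layers and an attack by $n_m$ nodes such that
$$\mathbb P\big(\|\hat\mu-\mu\|_\Sigma>R\big)\ge\frac{n_m}{2n}.$$
In particular, the minimax expected error is infinite.

For a bounded number of layers, Theorems 3.4 and 3.5 determine up to a constant factor how many nodes a high-probability guarantee requires. The obstruction comes entirely from the attack, since $\bar X$ has risk $p/n$ for every $n$.

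### 3.6 Polynomial time for elongated layers

Only Step 2 has a cost exponential in $r$. It can be replaced by a sequence of semidefinite programs, described in Section S.7.

**Theorem 3.6 (All shapes in polynomial time).** For every $K$ there are constants $\varepsilon_0,C_0,C,c>0$ with the following property. Under Definitions 2.2 and 2.3, suppose that $n\ge Cr^2\log(2p)$ and $n_m\le\varepsilon_0n$. Given $\bar\kappa$ as above, a modification of Algorithm 1 runs in time $\mathrm{poly}(n,p,\log\bar\kappa)$ and satisfies (2) with probability at least $1-e^{-cn/r^2}$.

## 4. Applications

### 4.1 Shape ratios of common layers

Square attention matrices have ratio 1, and feed-forward matrices of size $4b\times b$ have ratio 4. For networks made of such layers, the number of nodes required by Theorem 3.4 is independent of the width and logarithmic in the depth.

The MNIST network of W. Zhu et al. (2021) has a $32\times16\times5\times5$ convolutional layer, whose ratio is 1. Its output layer is a $10\times1568$ matrix, whose ratio is 156.8. If both covariance factors of that matrix are unrestricted, Theorem 3.5 shows that 100 nodes are too few. If the covariance factors further along the shape $10\times32\times7\times7$, the ratio falls to 1.

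### 4.2 Covariance estimation without an attack

**Corollary 4.1 (Tensor normal model).** Consider one layer with $p=d_1\cdots d_K$ entries and no attack. There are $C,c>0$, depending only on $K$, such that if $n\ge C\max\{1,d_K^2/p\}$, each factor has an estimator satisfying
$$\Delta_H(\hat\Sigma_j,\Sigma_j)\le C\sqrt{\frac{d_j(d_j+t)}{np}}$$
with probability at least $1-e^{-cn}-2e^{-t}$, for every $0<t\le cnp/d_j$.

For the maximum likelihood estimator, Franks et al. (2021) assume $n\gtrsim d_K^3/p$ for general tensors. Their spectral bounds for matrices have logarithmic factors in both the sample size and the error. Corollary 4.1 avoids these losses with a different estimator.

## 5. Conclusions and Discussions

For Gaussian messages with Kronecker covariance, scale-free defense against every Byzantine attack is possible with far fewer nodes than parameters. The shape ratio plays the role that the dimension plays for an unrestricted covariance.

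The results concern one round of aggregation, IID clean messages and exact Kronecker structure. The constants are large, and we make no claim about empirical performance. Small batches produce low-rank, non-Gaussian gradients, which our proofs do not cover. We also leave open whether polynomial time is achievable for unbounded $r$ when $n$ lies between $r$ and $r^2\log p$ and a constant fraction of nodes is malicious.

## Supplement: Technical Proofs

### S.1 Gaussian preliminaries

We use three standard facts (Davidson and Szarek, 2001; Vershynin, 2018).

- For $x>0$, $\mathbb P(\chi^2_N\le xN)\le(ex)^{N/2}$.
- For $s<1$, any subset of the unit ball of a $D$-dimensional normed space contains an $s$-net of size at most $(3/s)^D$.
- If $Z$ has $N$ independent $\mathcal N(0,V)$ rows, then $\|Z\|\le\sqrt{\operatorname{tr}V}+\|V\|^{1/2}(\sqrt N+t)$ with probability at least $1-e^{-t^2/2}$.

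**Lemma S.1.** For every $\gamma\ge1$ there is $C_\gamma\ge1$ such that a standard Gaussian $d\times N$ matrix $\Gamma$ with $N\ge2d$ satisfies
$$C_\gamma^{-1}NI\preceq\Gamma\Gamma^\top\preceq C_\gamma NI$$
with probability at least $1-e^{-\gamma N}$.

*Proof.* Choose $\Theta=\Theta(\gamma)$ so that $\|\Gamma\|^2\le\Theta N$ fails with probability at most $e^{-\gamma N}/2$. Suppose that this bound holds and that $\|\Gamma^\top u\|\le s\sqrt{\Theta N}$ for some unit vector $u$. Then some point $u'$ of a fixed $s$-net of the sphere has $\|\Gamma^\top u'\|\le2s\sqrt{\Theta N}$. This has probability at most
$$(3/s)^d(4e\Theta s^2)^{N/2}\le(12e\Theta s)^{N/2},$$
which is at most $e^{-\gamma N}/2$ for small $s=s(\gamma)$. ∎

### S.2 Proof of Proposition 3.1

Let $u=(1,\dots,1)^\top/\sqrt d$. Take $\mu=0$ and $\Sigma_K=I-(1-t^2)uu^\top$, with all other factors equal to $I$. Realize $X_i=\Sigma^{1/2}Z_i$ with the same standard Gaussian $Z_i$ for every $t$.

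As $t\to0$, the messages converge to independent Gaussian vectors whose coordinates have variance $1-1/d>0$. The limit has no ties almost surely. Hence, with probability tending to one, no perturbation of length $\sqrt t$ changes any rank.

The unit vector $v=e_1\otimes\cdots\otimes e_1\otimes u$ has $\|v\|_\Sigma=1/t$. The attacker picks a node whose weight on the clean data is at least $1/n$, and adds $\pm\sqrt t\,v$ to its message. When the ranks are unchanged, the two possible outputs are at least $2/(n\sqrt t)$ apart in $\|\cdot\|_\Sigma$. The attacker chooses the sign that gives the larger error. ∎

### S.3 Proof of Theorem 3.2

Put $\eta'=\eta/12$. All constants in this proof depend only on $\eta$.

**Termination.** Assume that $Y_1$ is invertible. Throughout the first stage, $\sum_i\|W_i\|_F^2=b$. Thus each normalizing matrix is positive definite with trace $b$, and its determinant is at most one. Consequently
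$$\Phi=|\det W_1|^{2/b}$$
never decreases. Also $\Phi\le\|W_1\|_F^2/b\le1$.

Apply Pinsker's inequality to the uniform distribution and the eigenvalues of $Q/b$. It gives
$$-\frac1b\log\det Q\ge\frac12\Big(\frac{\|Q-I\|_1}{b}\Big)^2.$$
Each round that does not stop therefore multiplies $\Phi$ by at least $e^{1/128}$. The number of rounds is at most
$$1+128\log\frac{\sum_{i\le32}\|Y_i\|_F^2}{b\,|\det Y_1|^{2/b}}.\tag{S1}$$

**A uniform lower bound.** Put $q=\lceil b/8\rceil$ and $\Theta=32/\eta'$. By Markov's inequality,
$$\sum_{i\le32}\|Z_i\|_F^2\le\Theta b^2\tag{S2}$$
with probability at least $1-\eta'$. For $b\times q$ matrices $U,V$ with orthonormal columns, define
$$E(U,V)=\Big(\sum_{i\le32}\|U^\top Z_iV\|_F^2\Big)^{1/2}.$$
For fixed $U,V$, its square has the $\chi^2_{32q^2}$ distribution.

Take $s$-nets for $U$ and $V$ in operator norm. There are at most $(3/s)^{2bq}\le(3/s)^{16q^2}$ pairs of net points. If (S2) holds and $\inf E\le s\sqrt\Theta\,b$, some pair of net points has $E\le3s\sqrt\Theta\,b$. Since $b\le8q$, this has probability at most
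$$(3/s)^{16q^2}(18e\Theta s^2)^{16q^2}=(54e\Theta s)^{16q^2}.$$
Choose $s=\eta'/(54e\Theta)$ and put $\theta=s^2\Theta$. With probability at least $1-2\eta'$, both (S2) and
$$\inf_{U,V}E(U,V)^2\ge\theta b^2\tag{S3}$$
hold.

**The bulk of the spectrum.** Assume (S2) and (S3). At termination, take singular value decompositions
$$FA=O_1\operatorname{diag}(x)^{1/2}U^\top,\qquad B^\top G=V\operatorname{diag}(y)^{1/2}O_2,$$
where $U,V$ are now orthogonal and the positive sequences $x,y$ are decreasing. Define
$$\pi_{st}=\sum_{i\le32}(O_1^\top W_iO_2^\top)_{st}^2=x_sy_t\sum_{i\le32}(U^\top Z_iV)_{st}^2.$$
Every column of $\pi$ sums to one, because $\sum_iW_i^\top W_i=I$. Any $j$ rows have total mass at most $j+b/8$, because $\|Q-I\|_1\le b/8$.

Applying (S3) to the upper left $q\times q$ block gives
$$x_qy_q\,\theta b^2\le q\le b.$$
Put $h=\lceil b/2\rceil$. The columns $t\ge h$ have mass at least $b/2$. The rows $s<q$ have mass at most $q-1+b/8\le b/4$. Thus the block $s\ge q$, $t\ge h$ has mass at least $b/4$, and (S2) gives
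$$b/4\le x_qy_h\,\Theta b^2.$$
Dividing the two inequalities yields
$$y_q\le C_1y_h,\qquad C_1=4\Theta/\theta.\tag{S4}$$

**Removal of the exceptional directions.** Condition on the first 32 matrices. Rescaling $G$ only rescales $P$, so assume $y_h=1$. We have $S_g=AT_gA^\top$, where
$$T_g=\sum_{i\in J_g}\sum_{t=1}^by_tz_{it}z_{it}^\top$$
and the columns $z_{it}$ of the matrices $Z_iV$ are independent standard Gaussian vectors. Let $C_2$ be the constant of Lemma S.1 for $\gamma=\log(1/\eta')$. We apply that lemma nine times, with total failure probability at most $9\eta'$.

The $4h\ge2b$ terms with $t\le h$ have coefficients at least one. Hence, for each $g$,
$$T_g\succeq(2b/C_2)I.\tag{S5}$$

By (S4), the terms with $t\ge q$ have sum at most $4bC_1C_2I$. Let $\Pi_g$ be the projection onto the orthogonal complement of $\{z_{it}:i\in J_g,\ t<q\}$. The terms with $t<q$ are supported on the range of $I-\Pi_g$. So, for some finite $\beta_g\ge0$,
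$$T_g\preceq4bC_1C_2I+\beta_g(I-\Pi_g).$$
Inverting gives a bound that does not involve $\beta_g$:
$$T_g^{-1}\succeq\Pi_g/(4bC_1C_2).\tag{S6}$$

The $\Pi_g$ are independent, uniformly distributed projections of rank $b'=b-4(q-1)>b/2$. They therefore have the joint law of the projections onto the column spaces of independent standard Gaussian $b\times b'$ matrices $\Gamma_g$. Put $\Gamma=[\Gamma_1,\dots,\Gamma_4]$, which has more than $2b$ columns. In this representation $\Gamma_g\Gamma_g^\top\preceq\|\Gamma\|^2\Pi_g$, so the ninth application of Lemma S.1 gives
$$\sum_g\Pi_g\succeq\Gamma\Gamma^\top/\|\Gamma\|^2\succeq C_2^{-2}I.$$
Together with (S5) and (S6), this shows that
$$\frac{1}{4bC_1C_2^3}I\preceq\sum_gT_g^{-1}\preceq\frac{2C_2}{b}I.$$
Since $P=A(\sum_gT_g^{-1})^{-1}A^\top$, we may take $\rho_\eta=\log(8C_1C_2^4)$.

**The cutoff.** With probability at least $1-\eta'$, the smallest singular value of $Z_1$ is at least $c_\eta/\sqrt b$ (Edelman, 1988). On this event and (S2), the ratio inside the logarithm in (S1) is at most $\bar\kappa\Theta b^2/c_\eta^2$. The cutoff then has no effect. The total failure probability is at most $12\eta'=\eta$. ∎

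### S.4 Proof of Lemma 3.3

Let $g=\lfloor n/N\rfloor$, so that $gN\ge n/2$. Call a committee *deficient* if it has fewer than $(1+\delta)N/2$ benign nodes. Call it *unlucky* if $\mathcal B_J$ occurs for one of its $k$-subsets.

Condition on $\mathcal I_b$. If a given collection of at least $g/4$ committees are all deficient, their union has benign fraction below $1/2+\delta/2$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-\delta^2gN/8}$. Thus at least $g/4$ committees are deficient with probability at most
$$2^ge^{-\delta^2gN/8}\le e^{-\delta^2gN/16}\le e^{-\delta^2n/32}.$$

Now condition instead on the committees. They are unlucky independently. Since $N\le17k/\delta^2$, each is unlucky with probability at most $2^Ne^{-8N}$. Thus at least $g/4$ are unlucky with probability at most
$$2^g(2^Ne^{-8N})^{g/4}\le e^{-gN}\le e^{-\delta^2n/32}.$$

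Outside these two events, more than half of the committees are neither deficient nor unlucky. Since $\delta N\ge k$, such a committee has a benign subset of size $\lceil(N+k)/2\rceil$. Its estimates have diameter at most $2\rho$. The selected set $\mathcal Q$ has no larger diameter and shares at least $k$ nodes with this subset. The committee's report is therefore within $3\rho$ of $P^*$.

A ball of radius $6\rho$ around any such report contains a majority of the reports. The ball around the consensus thus has radius at most $6\rho$, and it contains a report within $3\rho$ of $P^*$. ∎

### S.5 Proof of Theorem 3.4

Put $\gamma=136/\delta^2$. Every use of Lemma 3.3 has $k\le\max\{96,6r\}$, so $n\ge N$ when $C$ is large enough.

**Step 1.** Fix a layer and $j<K$. The covariance of a clean slice is the Kronecker product of $\Sigma_j$ with a positive multiple of a principal submatrix of $\Sigma_K$. Its pair differences therefore satisfy (1) with $AA^\top=\Sigma_j$.

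Apply Theorem 3.2 with $\eta=e^{-96\gamma}$. Let $\mathcal B_J$ be the event that its conclusion fails on the clean messages indexed by $J$. Lemma 3.3 gives $\Delta_H(P_j,\Sigma_j)\le9\rho_\eta$.

Write $\Psi=\Sigma_1\otimes\cdots\otimes\Sigma_{K-1}$ and $H=\Psi^{1/2}\hat\Psi^{-1}\Psi^{1/2}$. Let $a$ be the smallest eigenvalue of $H$. Condition numbers multiply under Kronecker products, so
$$aI\preceq H\preceq a\kappa I,\qquad\kappa=e^{9(K-1)\rho_\eta}.\tag{S7}$$

**Step 2.** A benign pair difference has the form $Y=\Sigma_K^{1/2}Z\Psi^{1/2}$, where $Z$ is the standard Gaussian matrix determined by the two clean messages. With $A=(a\Sigma_K)^{1/2}$, (S7) gives
$$AZZ^\top A\preceq Y\hat\Psi^{-1}Y^\top\preceq\kappa AZZ^\top A.\tag{S8}$$
This implication is deterministic, so dependence between $\hat\Psi$ and $Z$ causes no difficulty.

For a fixed $J$, the $k/2$ clean matrices $Z$ have $km/2\ge2d$ columns in total. Let $\mathcal B_J$ be the failure event of Lemma S.1, with parameter $2\gamma$, for their concatenation. Its probability is at most $e^{-\gamma k}$. If $J$ is benign and $\mathcal B_J$ does not occur, then
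$$\Delta_T(T(J),a\Sigma_K)\le\log(\kappa C_{2\gamma}).$$
Lemma 3.3 gives $\Delta_T(P_K,a\Sigma_K)\le9\log(\kappa C_{2\gamma})$.

By (S7), $\Psi/(a\kappa)\preceq\hat\Psi\preceq\Psi/a$. The scalar $a$ cancels in $\hat\Psi\otimes P_K$. This proves the first part of (2) with $C_0=\kappa(\kappa C_{2\gamma})^9$. Over all layers, the failure probability is at most $2KLe^{-\delta^2n/32}$.

**Step 3.** The vectors $\Sigma^{-1/2}(X_i-\mu)$ have a covariance with trace $p$ and norm at most $\Lambda$. With probability at least $1-e^{-n/2}$, the matrix they form has norm at most $\sqrt p+2\sqrt{\Lambda n}$. Put $y_i^*=\hat\Sigma^{-1/2}X_i$, and let $\bar y$ be the average of these vectors. Then
$$\frac1n\sum_i(y_i^*-\bar y)(y_i^*-\bar y)^\top\preceq\sigma^2I.\tag{S9}$$

**Step 4.** Put $\varepsilon=n_m/n$. We show by induction that the benign nodes have lost no more weight than the malicious nodes.

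Let $w_b$ and $w_m$ be the total weights of the two groups. The induction hypothesis gives $w_b-w_m\ge n-2n_m$. Hence
$$w_b\ge2\delta n,\qquad\alpha:=\frac{w_b}{w_b+w_m}\ge1-\varepsilon.$$
Let $y_b$ be the weighted benign mean. By (S9), the weighted benign variance in any direction is at most $\sigma^2/(2\delta)$. Decomposing the total variance into within-group and between-group parts gives
$$\alpha\|y_b-y_w\|^2\le(1-\alpha)\lambda.\tag{S10}$$
Therefore, whenever $\lambda>\sigma^2/(2\delta^2)$,
$$\frac{\sum_{i\in\mathcal I_b}w_i\tau_i}{w_b+w_m}\le\frac{\sigma^2}{2\delta}+\varepsilon\lambda\le\frac\lambda2 .$$
The same sum over all nodes equals $\lambda$. So downweighting removes at least as much malicious weight as benign weight, which completes the induction. Each iteration sets a positive weight to zero, so there are at most $n$ iterations.

At termination, (S10) gives $\|y_b-y_w\|\le\sigma\sqrt\varepsilon/\delta$. Put $c_i=1-w_i\mathbb I(i\in\mathcal I_b)$. These numbers lie in $[0,1]$ and sum to at most $2n_m$. By (S9) and the Cauchy–Schwarz inequality,
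$$\|y_b-\bar y\|=\frac1{w_b}\Big\|\sum_ic_i(y_i^*-\bar y)\Big\|\le\frac{\sigma\sqrt{2n_mn}}{2\delta n}\le\frac{\sigma\sqrt\varepsilon}{\delta}.$$
Thus
$$\|\hat\mu-\bar X\|_\Sigma^2\le C_0\|y_w-\bar y\|^2\le4C_0\sigma^2\varepsilon/\delta^2,$$
which is the second part of (2). For $n\ge C(r+\log L)$, the total failure probability is at most $e^{-cn}$.

**Running time.** Each committee requires $2^{O(N)}$ estimates and comparisons. We have $N=O(1)$ in Step 1 and $N=O(r)$ in Step 2, with constants depending on $\delta$. The covariance of a slice is a principal submatrix of $\Sigma$, so its condition number is at most $\bar\kappa$. Every probe may therefore use the cutoff of Theorem 3.2. ∎

### S.6 Proof of Theorem 3.5

Choose a layer with $d/m>n$, so that $nm\le d-1$. Make the other layers independent and standard Gaussian. In this layer, take all factors except the last to be identities, and set
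$$X_i=\mu+AZ_i,\qquad\mu=\theta e_de_1^\top,\qquad A=\begin{pmatrix}I_{d-1}&0\\g^\top&1\end{pmatrix}.$$
Give the parameters independent priors $\theta\sim\mathcal N(0,\rho^2)$ and $g\sim\mathcal N(0,s^2I)$. Choose $\mathcal I_m$ uniformly at random. Each malicious node adds an independent $\xi_i\sim\mathcal N(0,\rho^2)$ to entry $(d,1)$ of its message. Put $\xi_i=0$ for benign nodes.

Concatenate the received matrices side by side. Their first $d-1$ rows form a standard Gaussian $(d-1)\times nm$ matrix $Y$, which has full column rank almost surely. Their last row, written as a vector, is
$$x=Y^\top g+\nu,\qquad\nu=z+\sum_i(\theta+\xi_i)e_{(i,1)}.$$
Here $z$ is standard Gaussian, and $(i,1)$ indexes the first column of node $i$.

Let $y$ consist of the first $d-1$ entries of the first column of $\hat\mu$. Write its projection onto the column space of $Y$ as $Yw$. Let $g^\perp$ be the component of $g$ orthogonal to that space. Entry $(d,1)$ of $A^{-1}(\hat\mu-\mu)$ is $D=\hat\mu_{d1}-\theta-g^\top y$, which equals
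$$\big[\hat\mu_{d1}-w^\top(x-z)-\langle g^\perp,y\rangle\big]+\theta\Big(\sum_iw_{(i,1)}-1\Big)+\sum_iw_{(i,1)}\xi_i.\tag{S11}$$
We have $\|\hat\mu-\mu\|_\Sigma\ge|D|$.

Given $(Y,g^\perp,z,\theta,\mathcal I_m,\xi)$, the vector $x$ has law $\mathcal N(\nu,s^2Y^\top Y)$. Replace this conditional law by $\mathcal N(0,s^2Y^\top Y)$, and keep (S11) as the definition of $D$. The joint law changes in total variation by at most
$$\mathbb E\min\{1,\|(Y^\top Y)^{-1/2}\nu\|/s\},$$
which tends to zero as $s\to\infty$ with $\rho$ fixed.

Under the new law, $w$ and the bracket in (S11) are jointly independent of $(\theta,\mathcal I_m,\xi)$. At least one of the $n+1$ coefficients of $\theta,\xi_1,\dots,\xi_n$ has absolute value at least $1/(n+1)$. Hence, with probability at least $n_m/n$ over $\mathcal I_m$, the variable $D$ is conditionally Gaussian with standard deviation at least $\rho/(n+1)$. Returning to the original law,
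$$\liminf_{s\to\infty}\mathbb P(|D|>R)\ge\frac{n_m}{n}\Big(1-\frac{R(n+1)}{\rho}\Big).$$
Take $\rho=4R(n+1)$ and then $s$ large. The probability exceeds $n_m/(2n)$ on average over the prior, and hence for some fixed $(\theta,g)$. ∎

### S.7 Proof of Theorem 3.6

Run Step 1 with $\delta=1/4$, so that (S7) and (S8) hold with a known $\kappa=\kappa(K)$. Keep Step 2 for layers with $d\le m$. For a layer with $d>m$, replace it as follows.

**The modified step.** Form $N=\lfloor n/2\rfloor$ pair differences $Y_i$, and put $S_i=Y_i\hat\Psi^{-1}Y_i^\top/m$. Let $\mathcal C$ be the cone of positive semidefinite $d^2\times d^2$ matrices whose entries are invariant under all permutations of their four indices. Put $V=32\kappa^2$. Start from $w_i=1$ and repeat:

1. Compute $S=N^{-1}\sum_iw_iS_i$ and $\bar S_i=S^{-1/2}S_iS^{-1/2}$.
2. Maximize $N^{-1}\sum_iw_i\tau_i$ within a factor $3/2$, where $\tau_i=\langle\bar S_i\otimes\bar S_i,\Xi\rangle$, over $\Xi\in\mathcal C$ of trace one.
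3. If the value found is at most $2V$, return $P_K=S$. Otherwise downweight by the $\tau_i$.

This requires at most $N+1$ semidefinite programs of polynomial size, each solved to constant relative accuracy.

**Concentration.** We use the matrix Chernoff inequalities (Tropp, 2012). Let $T$ be a sum of independent positive semidefinite $q\times q$ matrices of norm at most $R$, with $m_-I\preceq\mathbb ET\preceq m_+I$. Then, for $s\in(0,1)$,
$$\mathbb P(\lambda_{\max}(T)\ge2m_+)\le qe^{-m_+/(3R)},\qquad\mathbb P(\lambda_{\min}(T)\le(1-s)m_-)\le qe^{-s^2m_-/(2R)}.$$

Put $\beta=1/(12V)$ and $\varepsilon_0=\beta/6$. Let $Z_i$ be the standard Gaussian matrix of the $i$th clean pair, and define
$$W_i=m^{-1}Z_iZ_i^\top\,\mathbb I(\|Z_i\|\le B\sqrt d).$$
Choose $B=B(K)$ so that the indicator vanishes with probability at most $\beta/4$. By rotation invariance, $\mathbb EW_i$ is a multiple of $I$. Since $\mathbb E\|Z_i\|_F^4\le3(dm)^2$, the Cauchy–Schwarz inequality gives $0.9I\preceq\mathbb EW_i\preceq I$.

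Let $\omega=\operatorname{vec}(I_d)$, let $\mathsf S$ swap the two tensor factors, and put $\Gamma=I+\omega\omega^\top$. The Gaussian fourth-moment formula gives
$$\mathbb E(W_i\otimes W_i)\preceq I+(\mathsf S+\omega\omega^\top)/m\preceq2\Gamma.$$
Apply the Chernoff inequalities to $W_i$ and to $\Gamma^{-1/2}(W_i\otimes W_i)\Gamma^{-1/2}$. Their norms are at most $B^2r$ and $B^4r^2$. Index symmetry gives $\langle\Gamma,\Xi\rangle=2\operatorname{tr}\Xi$ on $\mathcal C$. Hence, with probability at least $1-3d^2e^{-cN/r^2}$,
$$\frac34I\preceq\frac1N\sum_iW_i\preceq2I,\qquad\frac1N\sum_i\langle W_i\otimes W_i,\Xi\rangle\le8\operatorname{tr}\Xi\quad\text{for all }\Xi\in\mathcal C.\tag{S12}$$

Call a pair *good* if both nodes are benign and $\|Z_i\|\le B\sqrt d$. With probability at least $1-e^{-cN}$, at most $n_m+\beta N/2\le\beta N$ pairs are not good. By (S8), good pairs satisfy
$$AW_iA\preceq S_i\preceq\kappa AW_iA.$$

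**Analysis.** We show by induction that the good pairs have lost no more weight than the others. Under this hypothesis,
$$\sum_i\big(1-w_i\mathbb I(i\text{ good})\big)\le2\beta N.$$
For a unit vector $u$, the matrix $\Xi_u=uu^\top\otimes uu^\top$ belongs to $\mathcal C$ and has trace one. By (S12) and the Cauchy–Schwarz inequality,
$$\frac1N\sum_{i\text{ good}}w_iu^\top W_iu\ge\frac34-\sqrt{16\beta}\ge\frac12.$$
Thus $S\succeq A^2/2$. In particular $S$ is invertible, and $G=S^{-1/2}A$ has $\|G\|^2\le2$.

For feasible $\Xi$, the matrix $(G\otimes G)^\top\Xi(G\otimes G)$ belongs to $\mathcal C$ and has trace at most 4. Tensor squaring preserves the order of positive semidefinite matrices. By (S12), the good pairs therefore contribute at most $32\kappa^2=V$ to the objective. If its value exceeds $2V$, the other pairs contribute more, and the induction continues.

At termination the optimum is at most $3V$. Testing it at $\Xi_u$ gives
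$$\frac1N\sum_{i\text{ not good}}w_iu^\top\bar S_iu\le\sqrt{3V\beta}=\frac12.$$
The same sum over all pairs equals one. Hence
$$\frac S2\preceq\frac1N\sum_{i\text{ good}}w_iS_i\preceq2\kappa A^2.$$
We have shown that $a\Sigma_K/2\preceq P_K\preceq4\kappa a\Sigma_K$.

The rest of Section S.5 applies after enlarging $C_0$ to at least $4\kappa$. Since $L\le p$ and $d\le p$, a union bound over the layers gives the stated probability when $n\ge Cr^2\log(2p)$. ∎

### S.8 Proof of Corollary 4.1

Apply Steps 1 and 2 to half of the sample. With probability at least $1-e^{-cn}$, every $\Delta_H(P_i,\Sigma_i)$ is bounded by a constant. Condition on this half.

Unfold the pair differences of the other half as $d_j\times(p/d_j)$ matrices $Y$, and define
$$\hat\Sigma_j=\sum_YY\Big(\bigotimes_{i\ne j}P_i\Big)^{-1}Y^\top.$$
Then
$$\Sigma_j^{-1/2}\hat\Sigma_j\Sigma_j^{-1/2}=\sum_{s=1}^{N}\lambda_sz_sz_s^\top.$$
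Here the $z_s$ are independent standard Gaussian vectors, $N\ge\lfloor n/4\rfloor p/d_j$, and the positive coefficients $\lambda_s$ agree up to a constant factor. Bernstein's inequality on a $1/4$-net of the sphere gives
$$\Big\|\frac{\sum_s\lambda_sz_sz_s^\top}{\sum_s\lambda_s}-I\Big\|\le C'\Big(\sqrt{\frac{d_j+t}{N}}+\frac{d_j+t}{N}\Big)$$
with probability at least $1-2e^{-t}$. The conditions on $n$ and $t$ make the right side at most $1/2$. The bound on $\Delta_H$ follows from $\log\frac{1+x}{1-x}\le3x$ for $0\le x\le1/2$. ∎
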